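# Secure Estimation against Time-Varying Sensor Attacks in Polynomial Time for Complex Poles of Bounded Degree and Multiplicity

Claude

*Autonomous unpublished manuscript*

**Abstract—**We study state estimation for a linear system when an attacker falsifies up to $q$ of its $p$ sensors and may choose different sensors at every step. Chang, Hu and Tomlin gave an eigenvector condition under which the state is unique, for distinct positive poles. Their theorem does not cover complex poles, and it does not show that an efficient decoder finds the state. We address both questions for nonsingular rational systems whose poles have bounded algebraic degree, for example poles with rational real and imaginary parts. The location of the poles is unrestricted. We characterize correctability and show that a window polynomial in the state dimension and $q$ suffices. If the geometric multiplicities are bounded, or $q$ is bounded, a deterministic polynomial-time decoder corrects $q$ attacks whenever any decoder can. It handles real states and noisy measurements. Its error is proportional to a known noise bound, with a constant exponential in a polynomial of the model size. For every real controllable plant with no zero sensor row, a dense set of feedback gains admits an efficient decoder for the maximal number $\lceil p/2-1\rceil$ of attacks.

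**Index Terms—**Cyber-physical systems, secure estimation, list decoding, $p$-adic methods

## I. Introduction

A cyber-physical system often reports its measurements over a network, where an attacker can replace some of them by arbitrary values. Secure estimation uses the dynamics of the plant to recover the state in spite of these replacements.

The problem is well understood when the attacked sensors are fixed. In that case $q$ attacks can be corrected exactly when the system stays observable after any $2q$ sensors are removed [2], [3]. Mao, Mitra, Sundaram and Tabuada [4] showed that reconstruction is NP-hard in general. They also showed that when all geometric multiplicities are one, it takes polynomial time whenever it is possible. See [5] for a recent survey.

Chang, Hu and Tomlin [1] allowed the attacked set to change at every step. For distinct positive eigenvalues they proved that the fixed-attack condition still makes the state unique, given a longer window. They proposed an $l_1$ decoder, a heuristic perturbation of the closed-loop poles, and a combination with a Kalman filter (KF). Two questions remain. Their proof uses total positivity, which gives no window for oscillatory systems. It also establishes only uniqueness, so it does not guarantee that the $l_1$ decoder succeeds.

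The difficulty appears already with three sensors and one attack. Every sensor can be corrupted at one step in three, so no sensor supplies a long clean record, and there are $3^T$ attack patterns in $T$ steps. Later filters, such as [6], tolerate time-varying attacks under sufficient conditions. Kaltofen and Pernet [7] decode corrupted sequences with an unknown recurrence by searching for error-free arithmetic progressions. They point out the lack of efficient decoders for their codes of large distance. We know of no published counterpart of the polynomial-time theorem of [4] for time-varying attacks.

### A. Contributions

We say that $A$ has *pole degree at most $d$* if its characteristic polynomial is a product of rational polynomials of degree at most $d$. The case $d=2$ includes every rational model in real modal or real Schur form. It also includes every closed loop whose poles are placed at finite-precision complex numbers.

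1. For nonsingular $A$ of bounded pole degree, Theorem 1 gives a necessary and sufficient eigenvector test for correcting $q$ time-varying attacks. It also gives a window polynomial in $n$ and $q$. For $d=2$ this window is $O((2q+1)^3n^3)$, whatever the positions and spacing of the poles.

2. Our main result, Theorem 2, is a polynomial-time decoder that succeeds whenever this test holds. It requires in addition that $A$ and $C$ be rational, and that either the geometric multiplicities or $q$ be bounded. It is exact without noise and has bounded error under bounded noise.

3. Theorem 3 shows that feedback removes the arithmetic assumption on the plant. For any real controllable plant with no zero sensor row, any controller can be perturbed arbitrarily little so that $\lceil p/2-1\rceil$ attacks are corrected efficiently with the window of [1].

These results concern computational complexity. The noise gain we prove is very large, and the characteristic polynomial must be known exactly. We prove no polynomial bound for general matrices of unbounded pole degree.

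The proofs rest on two observations. Along a suitable arithmetic progression of times, each sensor's output reduces modulo a small prime to a Reed–Solomon codeword. Noise destroys this structure, but lattice reduction restores it without knowing which samples were attacked.

Several ingredients come from earlier work. Passing to progressions is Skolem's $p$-adic method, used in [10] to count zeros of recurrences. Decoding through the residue field is familiar for codes over prime-power rings [11]. Rounding that preserves all small integer relations is the technique of Frank and Tardos [12]. Selecting a list element by one of its values is used in [13]. Roots of unity and Skolem's theorem appear in estimation with lost packets [14], [15].

### B. Organization of the Paper

Section II recalls known results. Section III formulates the problem and characterizes correctability. Section IV constructs the decoder, designs the feedback and adds a KF. Section V gives two examples. The Appendix proves two technical lemmas.

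### C. Notation

- $[N]=\{0,\dots,N-1\}$. The set of nonzero entries of $x$ is $\mathsf{supp}(x)$, and $c_i^\top$ is row $i$ of $C$.
- $\|\cdot\|$ is the maximum norm or its induced matrix norm.
- $\chi_A$ is the characteristic polynomial of $A$. The shift on sequences is $(Ss)(k)=s(k+1)$.
- For a prime $\ell$, a rational number is *$\ell$-integral* if $\ell$ does not divide its denominator. A bar denotes its reduction in $\mathbb F_\ell$.
- Running times count bit operations unless stated otherwise.

## II. Overview

### A. Known Conditions for Secure Estimation

By [2], [3] and the Popov–Belevitch–Hautus test, $q$ fixed attacks are correctable if and only if

$$|\mathsf{supp}(Cv)|>2q\quad\text{for every eigenvector }v\in\mathbb C^n\text{ of }A. \tag{1}$$

Theorem 1 of [1] shows that (1) also suffices for time-varying attacks when the eigenvalues are distinct and positive. If every $Cv$ has full support, the window required there is

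$$T>\frac{(n-1)p}{p-2q}. \tag{2}$$

### B. List Decoding and Simultaneous Approximation

**Lemma 1** (Guruswami and Sudan [8]). *Given $N$ points of $\mathbb F_\ell^2$ with distinct first coordinates, and positive integers $n,a$ with $a^2>(n-1)N$ and $n\le N$, one can list all polynomials of degree less than $n$ passing through at least $a$ of the points. This takes deterministic time polynomial in $N$ and $\ell$.*

Allowing time polynomial in $\ell$ lets the algorithm find roots in $\mathbb F_\ell$ by enumeration.

**Lemma 2** (Lenstra, Lenstra and Lovász [9, (1.39)]). *Given $\alpha\in\mathbb Q^R$ and a rational $\varepsilon\in(0,1)$, one can find in polynomial time an integer $Q$ and a vector $Z\in\mathbb Z^R$ with*

$$1\le Q\le 2^{R(R+1)/4}\varepsilon^{-R},\qquad \|Q\alpha-Z\|\le\varepsilon .$$

We also use the main result of [9], that rational polynomials can be factored in polynomial time.

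## III. Secure Estimation with Complex Poles

### A. Problem Formulation

After the effect of known inputs is subtracted, the measurements are

$$y^{(t)}=CA^tx^{(0)}+e^{(t)}+\nu^{(t)},\qquad |\mathsf{supp}(e^{(t)})|\le q,\quad \|\nu^{(t)}\|\le\eta,\quad t\in[T]. \tag{3}$$

Here $x^{(0)}\in\mathbb R^n$ and $y^{(t)}\in\mathbb R^p$. The attack $e^{(t)}$ and the noise $\nu^{(t)}$ are otherwise arbitrary real vectors. An algorithm receives rational values of $y^{(t)}$ and $\eta$, so $\nu^{(t)}$ includes any quantization error. Process noise is treated in Section IV-C.

**Definition 1** ([1]). We say that $q$ errors are *correctable after $T$ steps* if, for $\eta=0$, the data in (3) always determine $x^{(0)}$.

**Proposition 1.** *Exactly when every real $z\ne0$ has $|\mathsf{supp}(CA^tz)|>2q$ for some $t\in[T]$, $q$ errors are correctable after $T$ steps.*

*Proof.* Two states with difference $z$ can produce the same data exactly when each $CA^tz$ is a difference of two $q$-sparse vectors. ∎

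Suppose that $A$ is nonsingular with pole degree at most $d$. Call $m\ge1$ a *resonance period* if $\zeta^m=1$ for every root of unity $\zeta$ that is a ratio of two eigenvalues. Such a ratio has degree at most $d^2$ over $\mathbb Q$. Hence

$$m_d=\operatorname{lcm}\{k:\varphi(k)\le d^2\},$$

where $\varphi$ is Euler's function, is always a resonance period. If no ratio of distinct eigenvalues is a root of unity, we may take $m=1$.

### B. Reformulation into a Reed–Solomon Decoding Problem

Let $f\in\mathbb Q[X]$ be monic of degree $n$, and let $\mathcal U(f)$ be the space of rational sequences with $f(S)s=0$. For $N\ge n$, let $\Psi\in\mathbb Q^{N\times n}$ map the first $n$ terms of such a sequence to its first $N$ terms. We call $f$ *$\ell$-unipotent* if its coefficients are $\ell$-integral and $\bar f=(X-1)^n$.

**Lemma 3.** *Let $f$ be $\ell$-unipotent and $n\le N\le\ell$. Then any $n$ rows of $\Psi$ are independent. If $s\in\mathcal U(f)$ is $\ell$-integral at $n$ indices of $[N]$, then it is $\ell$-integral everywhere, and $\bar s(k)$ is a polynomial in $k$ of degree less than $n$.*

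*Proof.* Since $f$ is monic, $\ell$-integral initial values give an $\ell$-integral sequence. Its reduction satisfies $(S-1)^n\bar s=0$, so

$$\bar s(k)=\sum_{j<n}\binom kj\big((S-1)^j\bar s\big)(0). \tag{4}$$

As $j<\ell$, this is a polynomial of degree less than $n$ over $\mathbb F_\ell$. If it is nonzero, it has at most $n-1$ zeros in $[N]$. Thus every $n\times n$ minor of the $\ell$-integral matrix $\Psi$ is nonzero modulo $\ell$. By Cramer's rule, integrality at any $n$ indices implies integrality of the initial values. ∎

To bring the system into this form, we fix a prime $\ell$ and put

$$M=m\,d!\,\operatorname{lcm}(\ell-1,\dots,\ell^d-1),\qquad F=A^M,\qquad \mathcal T=\{r+Mk:r\in[m],\ k\in[N]\}. \tag{5}$$

Note that $\mathcal T\subseteq[MN]$. For a *phase* $r\in[m]$ and a sensor $i$, the *stream* of a state $z$ is the sequence

$$(\Phi_{r,i}z)(k)=c_i^\top A^rF^kz .$$

We have $\Phi_{r,i}F=S\Phi_{r,i}$. By the Cayley–Hamilton theorem, every stream satisfies $\chi_F(S)s=0$. The polynomial $\chi_F$ is rational because $\chi_A$ is.

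**Lemma 4.** *Let $A$ be nonsingular with pole degree at most $d$, and let $n\le N\le\ell$.*

*(a) A nonzero real solution of $\chi_F(S)s=0$ has at most $n-1$ zeros in $[N]$.*

*(b) If $A$ has $\ell$-integral rational entries and $\det A\not\equiv0\pmod\ell$, then $\chi_F$ is $\ell$-unipotent.*

The proof is in the Appendix. Part (a) holds for every prime $\ell\ge N$. This is why the next window does not depend on the entries of $A$.

### C. Comparison with Fixed Attacks and Length of the Window

**Theorem 1.** *Let $A\in\mathbb R^{n\times n}$ be nonsingular, with pole degree at most $d$ and resonance period $m$, and let $C\in\mathbb R^{p\times n}$. Let $\ell$ be prime and $(2q+1)(n-1)<N\le\ell$. The following are equivalent:*

*(i) $q$ errors are correctable after some number of steps.*

*(ii) Every eigenvector $v\in\mathbb C^n$ of $A^m$ has $|\mathsf{supp}(CA^rv)|>2q$ for some $r\in[m]$.*

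*(iii) Every real $z\ne0$ has $|\mathsf{supp}(CA^tz)|>2q$ for some $t\in\mathcal T$.*

*When they hold, $q$ errors are correctable after $m\,d!\,(2N_0)^{d(d+1)/2}N_0$ steps, where $N_0=(2q+1)(n-1)+1$.*

*Proof.* Proposition 1 gives (iii)⇒(i).

(i)⇒(ii). If $v$ violates (ii), then $CA^tv$ is $2q$-sparse for every $t$. The same holds for the real and imaginary parts of $v$, one of which is nonzero. By Proposition 1, (i) fails.

(ii)⇒(iii). Suppose that $z\ne0$ violates (iii). By Lemma 4(a), any $2q+1$ nonzero streams of one phase have together at most $(2q+1)(n-1)<N$ zeros in $[N]$. They would therefore all be nonzero at some common index. So in each phase, at most $2q$ streams of $z$ are nonzero.

Let $V\subseteq\mathbb C^n$ be the common kernel of those $\Phi_{r,i}$ that annihilate $z$. It contains $z$ and is $F$-invariant, so it contains some $v\ne0$ with $Fv=\mu v$. This vector has $|\mathsf{supp}(CA^rv)|\le2q$ for all $r\in[m]$. Since $\mu\neq0$,

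$$\ker(F-\mu I)=\bigoplus_{\theta^{M/m}=\mu}\ker(A^m-\theta I).$$

No ratio of distinct eigenvalues of $A^m$ is a root of unity, so only one summand is nonzero. Thus $v$ is an eigenvector of $A^m$, contradicting (ii).

For the last claim, take $N=N_0$ and a prime $\ell\in[N_0,2N_0]$. ∎

For $m=1$, condition (ii) is (1), so the same number of attacks can be corrected whether or not they move. For $d=2$, we have $M=2m(\ell^2-1)$, and the window $MN_0$ is less than $8mN_0^3$.

## IV. Decoder Design

### A. A Polynomial-Time Decoder

**Theorem 2.** *Fix positive integers $d$ and $g$. Let $A,C$ be rational matrices of total bit length $L$, and assume that:*

1. *$A$ is nonsingular with pole degree at most $d$;*
2. *every eigenvalue of $A$ has geometric multiplicity at most $g$, or $q\le g$;*
3. *$q$ errors are correctable after some number of steps.*

*Then one can compute in polynomial time a window $T\le L^{O(1)}$ and a gain $\Gamma\le2^{L^{O(1)}}$ with the following property. Given $A,C,q,\eta$ and data satisfying (3), a deterministic polynomial-time algorithm returns $\hat x$ with*

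$$\|\hat x-x^{(0)}\|\le\Gamma\eta .$$

*The exponents depend only on $d$ and $g$.*

The decoder has four stages. The first replaces the noisy data by exact data from a nearby state, and creates no new attacked entries.

**Lemma 5.** *For $\Phi\in\mathbb Q^{R\times n}$ there is a number $\Gamma_\Phi$, computable in polynomial time, with the following property. Given $Y\in\mathbb Q^R$ and a rational $\eta\ge0$, one can compute $\tilde Y\in\mathbb Q^R$ in polynomial time such that, for every row set $J$ with $\operatorname{rank}\Phi_J=n$ and every real $x$ with $\|Y_J-\Phi_Jx\|\le\eta$, some $\tilde x\in\mathbb Q^n$ satisfies*

$$\tilde Y_J=\Phi_J\tilde x,\qquad \|\tilde x-x\|\le\Gamma_\Phi\eta .$$

*Proof.* Let $D$ be a common denominator of $\Phi$, and put

$$H=n!\,\big(1+\max_{i,j}|D\Phi_{ij}|\big)^n,\qquad W=(n+1)H,\qquad Q_0=2^{R^2}(3W)^R .$$

The number $H$ bounds every minor of $D\Phi$. Set $\Gamma_\Phi=nDH(Q_0+1)$.

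If $\eta=0$, take $\tilde Y=Y$. Otherwise put $\sigma=3WQ_0\eta$, and apply Lemma 2 with $\alpha=Y/\sigma$ and $\varepsilon=1/(3W)$. It returns $Z$ and $Q\le Q_0$. Define $\tilde Y=\sigma Z/Q$. Then $\|\tilde Y-Y\|\le\sigma\varepsilon=Q_0\eta$.

Now fix $J$ and $x$, and choose $n$ independent rows $J_0\subseteq J$. For each $j\in J\setminus J_0$, Cramer's rule gives an integer vector $h$ supported on $J_0\cup\{j\}$ with

$$h^\top\Phi=0,\qquad h_j\ne0,\qquad \textstyle\sum_i|h_i|\le W .$$

Hence $|h^\top Y|=|h^\top(Y-\Phi x)|\le W\eta$, and

$$|h^\top Z|\le W\varepsilon+\frac Q\sigma|h^\top Y|\le\frac13+\frac13 .$$

The left side is an integer, so $h^\top\tilde Y=0$. Put $\tilde x=\Phi_{J_0}^{-1}\tilde Y_{J_0}$. The vector $\tilde Y-\Phi\tilde x$ vanishes on $J_0$ and is orthogonal to $h$, so it also vanishes at $j$. Thus $\tilde Y_J=\Phi_J\tilde x$.

Finally, $\|\Phi_{J_0}^{-1}\|\le nDH$ and $\|\Phi_{J_0}(\tilde x-x)\|\le(Q_0+1)\eta$, which gives the error bound. ∎

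The second stage list decodes each stream. One reduction modulo $\ell$ is not enough, because different errors may be divisible by different powers of $\ell$. We therefore rescale and reduce repeatedly, discarding at least one sample each time.

**Algorithm 1: list decoding of one stream $y\in\mathbb Q^N$.** Start with $J=[N]$, and process a set $J$ as follows.

1. Let $s_J\in\mathcal U(f)$ agree with $y$ at the first $n$ indices of $J$.
2. If $s_J=y$ on all of $J$, output $s_J$ and end this branch.
3. Otherwise choose $\kappa\in\mathbb Z$ so that $\rho=\ell^\kappa(y-s_J)|_J$ is $\ell$-integral and $\bar\rho\ne0$.
4. Use Lemma 1 to find every polynomial $P$ of degree less than $n$ for which $J_P=\{k\in J:P(k)=\bar\rho(k)\}$ has at least $a$ elements. Process each $J_P$.

**Lemma 6.** *Let $f$ be $\ell$-unipotent, $n\le N\le\ell$, $1\le a\le N$ and $a^2>(n-1)N$. Algorithm 1 outputs exactly the sequences in $\mathcal U(f)$ that agree with $y$ at $a$ or more indices. Their number is at most*

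$$\Lambda=\frac{Na}{a^2-(n-1)N}.$$

*The running time is polynomial in $\ell$ and the bit lengths of $f$ and $y$.*

*Proof.* The hypotheses imply $a\ge n$, so Step 1 is well defined by Lemma 3. Every output has agreement at least $a$.

Conversely, let $s\in\mathcal U(f)$ have agreement set $I$ with $|I|\ge a$, and suppose that $I\subseteq J$. If the branch ends at $J$, then $s$ and $s_J$ agree at $n$ indices, so $s=s_J$. Otherwise $\ell^\kappa(s-s_J)$ equals $\rho$ on $I$, and is thus $\ell$-integral there. By Lemma 3 it reduces to a polynomial $P$ of degree less than $n$, and $I\subseteq J_P$.

Each $J_P$ is a proper subset of $J$. Indeed, $\bar\rho$ is nonzero and has at least $n$ zeros, so it cannot equal $P$ on all of $J$. The search tree therefore has depth at most $N$, and $s$ is found.

It remains to bound the width. Two nodes at the same depth descend from different children $J_P,J_{P'}$ of one node. They share at most $n-1$ indices, since $P=P'$ at any shared index. Now consider any $w$ subsets of $[N]$ of size at least $a$ with pairwise intersections at most $n-1$. Shrink each to size $a$, and let $b_k$ count the sets containing $k$. By Cauchy–Schwarz,

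$$\frac{(wa)^2}{N}\le\sum_kb_k^2\le wa+w(w-1)(n-1),$$

so $w\le\Lambda\le N^2$. This bounds the width. Applied to agreement sets, it also bounds the list size.

Each node computes directly from $f$ and $y$, so bit lengths do not accumulate along a branch. ∎

The third stage selects one sequence per stream so that the errors no longer move. From now on put

$$a=2nmp,\qquad N=amp. \tag{6}$$

Then $a^2=2nN$ and $\Lambda=a/(n+1)$. Let $y_{r,i}\in\mathbb Q^N$ be the data of stream $(r,i)$, and let $\mathcal L_{r,i}$ be its list for $f=\chi_F$. For $k\in[N]$, define $\hat s^{\,k}_{r,i}$ as the first list element whose value at $k$ is $y_{r,i}(k)$. If there is none, set $\hat s^{\,k}_{r,i}=0$.

**Lemma 7.** *Let $\chi_F$ be $\ell$-unipotent with $\ell\ge N$. Suppose that the data come from a rational state $x$, with no noise and at most $q$ attacks per step. Then for some $k\in[N]$, in every phase $r$,*

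$$\hat s^{\,k}_{r,i}=\Phi_{r,i}x\quad\text{for all but at most }q\text{ sensors }i. \tag{7}$$

*Proof.* Call $k$ *bad* for $(r,i)$ if sensor $i$ is unattacked at time $r+Mk$ but $\hat s^{\,k}_{r,i}\ne\Phi_{r,i}x$.

If the true stream is missing from $\mathcal L_{r,i}$, it has fewer than $a$ unattacked samples. If it is in the list, then at each bad index it coincides with another list element, and there are at most $(n-1)\Lambda<a$ such indices. In both cases the stream has fewer than $a$ bad indices.

There are $mp$ streams and $N=amp$ indices, so some $k$ is bad for no stream. For this $k$, the exceptions in phase $r$ are among the sensors attacked at time $r+Mk$. ∎

The last stage corrects the errors in (7). It adapts the modal decomposition of [4], and it is the only place where assumption 2 is needed. Its proof is in the Appendix.

**Lemma 8.** *Under the assumptions of Theorem 2, with $m=m_d$, there is a polynomial-time algorithm that takes $A,C,F$ and sequences $\hat s_{r,i}\in\mathcal U(\chi_F)$, and returns the rational $x$ satisfying (7) whenever one exists.*

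**Algorithm 2: the secure decoder.**

1. Take $m=m_d$ and $a,N$ from (6). Let $\ell$ be the least prime at least $N$ that divides neither a denominator of $A$ nor the numerator of $\det A$. Define $M,F,\mathcal T$ by (5), and let $T=MN$.
2. Stack the $y^{(t)}$ and the $CA^t$, for $t\in\mathcal T$, into $Y$ and $\Phi$. Compute $\tilde Y=(\tilde y^{(t)})_{t\in\mathcal T}$ by Lemma 5.
3. Run Algorithm 1 on each stream of $\tilde Y$, with $f=\chi_F$.
4. For each $k\in[N]$, apply Lemma 8 to $(\hat s^{\,k}_{r,i})$. Return any resulting $\hat x$ for which $|\mathsf{supp}(\tilde y^{(t)}-CA^t\hat x)|\le q$ for all $t\in\mathcal T$.

*Proof of Theorem 2.* The primes excluded in Step 1 divide an integer of $L^{O(1)}$ bits, so there are $L^{O(1)}$ of them. Chebyshev's estimate for the number of primes gives $\ell\le L^{O(1)}$. Since $d$ is fixed, $M$ and $T$ are polynomial in $L$, and so are the bit lengths of $F$ and $\Phi$. By Lemma 4(b), $\chi_F$ is $\ell$-unipotent. Every step therefore takes polynomial time, and $\Gamma:=\Gamma_\Phi\le2^{L^{O(1)}}$.

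Correctability implies $p>2q$, so $N>(2q+1)(n-1)$ and Theorem 1(iii) holds. Let $J$ be the set of unattacked rows. If $\Phi_Jz=0$, then $CA^tz$ is $q$-sparse for all $t\in\mathcal T$, so $z=0$. Lemma 5 thus gives a rational $\tilde x$ with

$$\tilde Y_J=\Phi_J\tilde x,\qquad\|\tilde x-x^{(0)}\|\le\Gamma\eta .$$

In other words, $\tilde Y$ is noise-free data from $\tilde x$ with at most $q$ attacks per step. By Lemmas 7 and 8, $\tilde x$ appears in Step 4, and it passes the test. If $\hat x$ also passes, then $CA^t(\hat x-\tilde x)$ is $2q$-sparse for all $t\in\mathcal T$. By Theorem 1(iii), $\hat x=\tilde x$. ∎

The gain cannot be polynomial throughout this class. Take $A=\operatorname{diag}(1,1+2^{-b})$, three sensors $c_i^\top=(1,1)$, and $T\le2^b$. The states $0$ and $(1,-1)^\top$ are indistinguishable at noise level $2T2^{-b}$, so every decoder has gain at least $2^b/(4T)$. For a particular system, however, our $\Gamma$ may be far larger than the best possible gain.

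### B. System Design via Pole Placement

As in [1], suppose that a secure local controller gives the closed-loop matrix $A=A_0+BG$. The plant may now have arbitrary real entries.

**Theorem 3.** *Let $(A_0,B)$ be real and controllable, and let $C$ be real with no zero row. Let $2q<p$, let $T$ satisfy (2), and let $\ell\in[T,3T]$ be an odd prime. Call $G$ admissible if $\chi_A$ is rational and $\ell$-unipotent and every pair $(A,c_i^\top)$ is observable.*

*(a) Admissible gains are dense among all real gains.*

*(b) For every admissible gain, a decoder with window $T$ achieves $\|\hat x-x^{(0)}\|\le\Gamma\eta$, where $\Gamma$ depends only on $A,C,q,T$. It uses a number of bit operations polynomial in $p$, $T$ and the bit lengths of $\chi_A$, $\eta$ and the data. These are followed by polynomially many real arithmetic operations and comparisons.*

*Proof.* (a) We first show that observability is generic, by the argument of [2]. Heymann's lemma [16] reduces to a single input. In companion coordinates, feedback can assign any distinct real poles, with eigenvectors $(1,\lambda,\dots,\lambda^{n-1})^\top$. Applying $c_i^\top$ gives a nonzero polynomial in $\lambda$. Choosing the poles outside the zeros of these polynomials makes each sensor observable. The observability determinants are therefore nonzero polynomials in $G$.

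The polynomial map $G\mapsto\chi_A$ is onto the monic real polynomials of degree $n$, by pole placement [16]. By Sard's theorem its Jacobian has rank $n$ somewhere, and hence on an open dense set. So there is an open dense set of gains on which this map is open and every sensor is observable.

Every real monic polynomial lies within $\ell2^{-b}$, coefficientwise, of an $\ell$-unipotent one with coefficients in $2^{-b}\mathbb Z$. Such polynomials are thus dense, and (a) follows.

(b) Condition (2) says that $p(T-n+1)>2qT$. Some sensor is attacked at most $qT/p<(T-n+1)/2$ times. It therefore has at least $a=\lfloor(T+n-1)/2\rfloor+1$ unattacked samples, and $a^2>(n-1)T$.

Take $f=\chi_A$ and $N=T$. For each sensor separately, apply Lemma 5 with the matrix $\Psi$, and then Algorithm 1. Convert each listed sequence into a state using the inverse of that sensor's observability matrix. The sensor found above contributes a candidate within $\Gamma_1\eta$ of $x^{(0)}$, for a constant $\Gamma_1$.

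Stack all $pT$ measurements into $Y$ and the corresponding rows into $\Phi$. Let $\delta(x)$ be the $(qT+1)$-st largest absolute entry of $Y-\Phi x$, and return the candidate $\hat x$ that minimizes $\delta$. Then $\delta(\hat x)\le(1+\|\Phi\|\Gamma_1)\eta$. Hence all but $2qT$ entries of $\Phi(\hat x-x^{(0)})$ have absolute value at most $(2+\|\Phi\|\Gamma_1)\eta$.

By Lemma 3 and observability, $\Phi z$ has at least $p(T-n+1)>2qT$ nonzero entries for every $z\ne0$. Deleting any $2qT$ rows of $\Phi$ thus leaves a matrix with a left inverse. Taking the largest norm of these finitely many left inverses gives $\Gamma$. ∎

In particular, one may start from an LQR gain and take $q=\lceil p/2-1\rceil$. Efficient correction of the maximal number of attacks then costs arbitrarily little control performance. A smaller perturbation generally needs more digits in $\chi_A$, which increases our bound on the noise gain.

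### C. Combination with a Kalman Filter

Suppose that $x^{(t+1)}=Ax^{(t)}+w^{(t)}$, and that process and measurement noise are both bounded by $\eta_0$. On each window, (3) holds with $\eta=(1+\sum_{j<T}\|CA^j\|)\eta_0$. Under the assumptions of Theorem 2, decode the last $T$ measurements and propagate the result forward. For $t\ge T-1$ this gives an estimate $\hat x_s^{(t)}$ with error at most

$$\beta_s=\|A^{T-1}\|\Gamma\eta+\sum_{j<T-1}\|A^j\|\eta_0 .$$

Run a KF in parallel, and suppose that its estimate $\hat x_K^{(t)}$ has error at most $\beta_K$ when there is no attack. Report $\hat x_K^{(t)}$ if $\|\hat x_K^{(t)}-\hat x_s^{(t)}\|\le\beta_K+\beta_s$, and report $\hat x_s^{(t)}$ otherwise.

The triangle inequality gives two guarantees for $t\ge T-1$. Without an attack, the report is exactly the KF estimate. Under any attack on at most $q$ sensors per step, its error is at most $\beta_K+2\beta_s$.

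## V. Examples

Both examples use $q=1$ and

$$A=\begin{bmatrix}0&1\\-1&-\gamma\end{bmatrix},\qquad C=\begin{bmatrix}1&0\\0&1\\1&1\end{bmatrix}.$$

For $|\gamma|<2$ the poles are nonreal, and $Cv=(1,\lambda,1+\lambda)^\top$ has full support. So (1) holds.

### A. A Resonant Oscillator

Let $\gamma=1$, so that $A^3=I$. The state $(1,0)^\top$ produces the periodic outputs $(1,0,1)$, $(0,-1,-1)$, $(-1,1,0)$. Each is 2-sparse. One fixed attack is correctable, but one time-varying attack is not correctable after any number of steps. Condition (1) therefore cannot replace Theorem 1(ii) for complex poles.

### B. Decoding an Oscillator Modulo 5

Let $\gamma=1/2$. The poles lie on the unit circle at about $\pm104.5^\circ$, and

$$\chi_A=X^2+\tfrac12X+1\equiv(X-1)^2\pmod 5 .$$

The decoder of Theorem 3(b) applies with $T=4$ and $a=3$. From $x^{(0)}=(4,8)^\top$, the first sensor should read $(4,8,-8,-4)$. Suppose that it reports $(29,8,-8,-4)$.

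Algorithm 1 first interpolates $(29,8,-33,17/2)$, leaving the residual $(0,0,25,-25/2)$. Dividing by 25 and reducing modulo 5 gives $(0,0,1,2)$. The only line through three of these values is $P(k)=k-1$. The sample at time 0 is discarded, and the next interpolation returns the true sequence.

## VI. Conclusion

For nonsingular systems of bounded pole degree, correctability of time-varying sensor attacks has an exact eigenvector test and a polynomial window. For rational models in this class with bounded geometric multiplicity or bounded $q$, every correctable attack can be corrected in polynomial time, with error proportional to the noise. An arbitrarily small change of feedback gives efficient decoding for any controllable plant with no zero sensor row. We leave open whether polynomial bounds hold for nonresonant poles of unbounded degree, and how far the noise gain can be reduced.

## Appendix

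### Proof of Lemma 4

Work in an algebraic closure of $\mathbb Q_\ell$, with absolute value $|\cdot|_\ell$. An eigenvalue $\lambda$ generates an extension of degree at most $d$, so its ramification index and residue degree are at most $d$. Hence $\lambda^{d!}$ is an integer power of $\ell$ times a unit of that extension. The residue of this unit has order dividing $\ell^i-1$ for some $i\le d$. By (5),

$$\lambda^M=\ell^\kappa\mu\qquad\text{with }\kappa\in\mathbb Z,\quad|\mu-1|_\ell<1. \tag{8}$$

(b) The eigenvalues are $\ell$-adic integers whose product is a unit, so each is a unit. Thus $\kappa=0$ in (8), and $\chi_F$ reduces to $(X-1)^n$.

(a) The claim says that any $n$ rows of the rational matrix $\Psi$ for $\chi_F$ are independent. We may check this over the $\ell$-adic field.

Group the roots of $\chi_F$ by their exponent $\kappa$ in (8). Let $n_\kappa$ be the size of each group, counted with multiplicity. A nonzero solution decomposes as

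$$s(k)=\sum_{\kappa\in K}\ell^{\kappa k}s_\kappa(k),$$

where $K$ indexes the nonzero components. Each $s_\kappa$ satisfies a monic recurrence with integral coefficients that reduces to $(S-1)^{n_\kappa}$.

Let $\alpha_\kappa$ be a term of largest absolute value among the first $n_\kappa$ terms of $s_\kappa$. Then $s_\kappa/\alpha_\kappa$ is integral. By (4), its reduction is a nonzero polynomial of degree less than $n_\kappa$. Therefore $|s_\kappa(k)|_\ell=|\alpha_\kappa|_\ell$ for all but at most $n_\kappa-1$ indices of $[N]$.

The affine functions $k\mapsto\log|\alpha_\kappa|_\ell-\kappa k\log\ell$ have distinct slopes. Their maximum is attained by more than one of them at no more than $|K|-1$ points. Away from these points and the exceptional indices above, one summand of $s(k)$ is strictly larger than all the others. The ultrametric inequality then gives $s(k)\ne0$. The number of zeros in $[N]$ is thus at most

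$$|K|-1+\sum_{\kappa\in K}(n_\kappa-1)\le n-1 .\qquad∎$$

### Proof of Lemma 8

Say that $z$ *fits* a family of sequences if, in each phase, its streams differ from the family for at most $q$ sensors. By Theorem 1(iii), every nonzero vector has more than $2q$ nonzero streams in some phase. So at most one vector fits a given family. Moreover, the streams that remain after deleting at most $q$ per phase have zero common kernel.

If $q\le g$, try all $\binom pq^m$ such deletions and solve the remaining linear equations. This finds $x$ in polynomial time.

Suppose instead that the geometric multiplicities are at most $g$. Factor $\chi_F=f_1\cdots f_h$ into irreducible rational polynomials, with repetition. Put $\pi_j=f_{j+1}\cdots f_h$ and $z_j=\pi_j(F)x$. Then

$$z_0=0,\qquad f_j(F)z_j=z_{j-1},\qquad z_h=x .$$

Call a stream *correct* if $\hat s_{r,i}=\Phi_{r,i}x$. On every correct stream,

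$$\Phi_{r,i}z_j=\pi_j(S)\hat s_{r,i}. \tag{9}$$

Thus $z_j$ fits the known family $(\pi_j(S)\hat s_{r,i})$.

The space $\ker f_j(F)\subseteq\mathbb Q^n$ is a vector space over the field $\mathbb Q[X]/(f_j)$. Its dimension over that field equals the geometric multiplicity in $F$ of a root $\mu$ of $f_j$, namely

$$\sum_{\lambda^M=\mu}\dim\ker(A-\lambda I)\le mg .$$

The inequality holds because the eigenvalues in the sum differ by $m$-th roots of unity.

Each $\ker\Phi_{r,i}$ is $F$-invariant, so it meets $\ker f_j(F)$ in a subspace over the same field. The correct streams have zero common kernel. Hence some set of at most $mg$ correct streams already has zero common kernel on $\ker f_j(F)$.

Given $z_{j-1}$, try every set of at most $mg$ streams. Solve $f_j(F)z=z_{j-1}$ together with the equations (9) for that set. Accept a solution if it is unique and fits the whole family. The vector $z_j$ is found, and no other vector can be accepted. If nothing is accepted, report failure.

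There are polynomially many sets to try, since $m$ and $g$ are fixed. On any input, an accepted vector is the unique solution of the equations (9) on the streams it matches. Its bit length is therefore polynomial in the original input, uniformly in $j$. After $h\le n$ rounds we obtain $x$. ∎

## References

[1] Y. H. Chang, Q. Hu and C. J. Tomlin, "Secure estimation based Kalman filter for cyber-physical systems against adversarial attacks," arXiv:1512.03853, 2015.

[2] H. Fawzi, P. Tabuada and S. Diggavi, "Secure estimation and control for cyber-physical systems under adversarial attacks," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[3] Y. Shoukry and P. Tabuada, "Event-triggered state observers for sparse sensor noise/attacks," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[4] Y. Mao, A. Mitra, S. Sundaram and P. Tabuada, "On the computational complexity of the secure state-reconstruction problem," arXiv:2101.01827, 2021.

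[5] L. Ballotta *et al.*, "Sparsity in control problems: Recent trends and open challenges," arXiv:2610.09787, 2026.

[6] X. He, X. Ren, H. Sandberg and K. H. Johansson, "How to secure distributed filters under sensor attacks," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[7] E. L. Kaltofen and C. Pernet, "Sparse polynomial interpolation codes and their decoding beyond half the minimal distance," arXiv:1403.3594, 2014.

[8] V. Guruswami and M. Sudan, "Improved decoding of Reed–Solomon and algebraic-geometry codes," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[9] A. K. Lenstra, H. W. Lenstra and L. Lovász, "Factoring polynomials with rational coefficients," *Math. Ann.*, vol. 261, 1982.

[10] A. J. van der Poorten and H. P. Schlickewei, "Zeros of recurrence sequences," *Bull. Austral. Math. Soc.*, vol. 44, 1991.

[11] M. Greferath and U. Vellbinger, "Efficient decoding of $\mathbb Z_{p^k}$-linear codes," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

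[12] A. Frank and É. Tardos, "An application of simultaneous Diophantine approximation in combinatorial optimization," *Combinatorica*, vol. 7, 1987.

[13] M. Sudan, L. Trevisan and S. Vadhan, "Pseudorandom generators without the XOR lemma," *J. Comput. Syst. Sci.*, vol. 62, 2001.

[14] S. Y. Park and A. Sahai, "Intermittent Kalman filtering: Eigenvalue cycles and nonuniform sampling," in *Proc. American Control Conf.*, 2011.

[15] R. M. Jungers, A. Kundu and W. P. M. H. Heemels, "Observability and controllability analysis of linear systems subject to data losses," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[16] E. D. Sontag, *Mathematical Control Theory*, 2nd ed., Springer, 1998, ch. 5.
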